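# Stackelberg Duopolies with Unverifiable Commitments and Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, the Stackelberg duopoly with linear demand is analyzed in the following setting: (1) the leader draws its quantity from a probability measure that its opponent cannot verify; (2) the follower receives that quantity through an additive Gaussian channel; and (3) each strategy is a best response to the other. In generic finite games, some equilibrium is known to approach the Stackelberg outcome as the noise vanishes. With continuous quantities, this is shown to be false. More specifically, the payoff of the leader is bounded away from its Stackelberg payoff, uniformly over all equilibria, pure or mixed, and all noise variances. Nonetheless, the first-mover advantage does not disappear: for every small noise variance, some equilibrium exceeds the Nash payoff by a fixed amount. Finally, such equilibria are shown to randomize over a number of quantities of the order of the inverse of the noise variance.

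## I. Introduction

Two benchmarks describe a game between a leader and a follower. The Nash equilibrium (NE) applies when the action of the leader is hidden, and the Stackelberg equilibrium (SE) in pure strategies applies when it is seen exactly. For $2\times2$ zero-sum games, Sun, Perlaza, and Jean-Marie [1] proved that observing the action through a channel places the payoff between these benchmarks. They also determined when the payoff equals that of the NE, and showed that a noiseless channel yields that of the SE.

In [1], the follower knows the probability measure to which the leader is committed. In a zero-sum game, this assumption is harmless: by the minimax theorem, the payoff is the same when that measure is only conjectured. In other games, the channel output might be the only evidence available to the follower. The question is then whether an almost noiseless channel suffices to obtain almost the payoff at the SE. This work answers it for the model in which the SE was introduced, the duopoly.

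### A. Previous Works

Bagwell [2] noticed that, if every observation is possible under every action, then the pure equilibria ignore the observation and reproduce the NE. Van Damme and Hurkens [3] resolved this paradox for generic finite games by proving that some mixed equilibrium converges to the SE as the noise vanishes. An extension to more players is in [4]. These proofs rely on the finiteness of the action sets.

With continuous actions, the known results concern modified models. A first-mover advantage is obtained when the leader has private information [5], or when the observation is confined to a narrow interval that moves with the action [6]. It is lost when observing is costly [7]. In [8], a third player who sets a price prevents convergence to the noiseless outcome. In [9], the follower observes a cell of a partition of the action set. The model of [1] is extended to Gaussian channels in [10], for zero-sum games with finitely many actions. The mixed equilibria of the original duopoly under Gaussian noise do not appear to have been determined.

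### B. Contributions

The main contribution is a proof that the conclusion of [3] fails in the duopoly with a Gaussian channel. No sequence of equilibria approaches the SE, and an explicit asymptotic bound on the payoff is derived. The second contribution is that the conclusion of [2] also fails for mixed strategies. Equilibria are constructed whose advantage over the NE does not vanish with the noise, and the size of their support is determined up to constant factors. Hence, the largest limiting payoff lies strictly between the two benchmarks. Its exact value, and the case of other payoffs or noise distributions, are left open.

Some tools are borrowed. Finiteness of the support and the counting of zeros follow the analysis of amplitude-constrained channels [11], [12] and the theory of Chebyshev systems [13]. The unbiased estimator of the reciprocal of a Gaussian mean is classical [14]. Continuing solutions along which a number of zeros is preserved is an idea from bifurcation theory [15].

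## II. Game Formulation

Let $\kappa\in(0,1)$ be fixed. Player 2 (the leader) chooses $x\in[0,1]$, and Player 1 (the follower) chooses $a\in[0,1]$. They maximize, respectively,
$$u_2(a,x)=x(1-x-a),\qquad u_1(a,x)=a(1-x)-\frac{a^2}{2\kappa}. \tag{1}$$
The case $\kappa=1/2$ is the textbook duopoly with identical firms and price $1-x-a$.

The game $\mathscr G(\kappa,\varepsilon)$ has three stages. First, Player 2 draws $X$ from a probability measure $P$ on $[0,1]$. Second, Player 1 observes
$$Y=X+\sqrt{\varepsilon}\,Z, \tag{2}$$
where $\varepsilon>0$ and $Z$ is standard Gaussian and independent of $X$. Third, Player 1 chooses its action, possibly at random, on the basis of $Y$.

Let $f$ be the density of $Y$, and let $m(y)=\mathbb E[X\mid Y=y]$. Differentiation yields the standard identities
$$\varepsilon(\log f)'(y)=m(y)-y,\qquad \varepsilon m'(y)=\mathrm{Var}(X\mid Y=y). \tag{3}$$
For $\tau\in[0,1]$ and a function $\phi$, let $T_\tau\phi(x)=\mathbb E[\phi(x+\sqrt{\tau\varepsilon}Z)]$ and $\bar\phi=T_1\phi$.

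### A. Equilibrium

Since $u_1$ is strictly concave in $a$, the best response of Player 1 to $P$ is the action $\kappa(1-m(y))$, for almost every $y$. Against it, the action $x$ gives Player 2 the expected payoff
$$v_P(x)=x\big(1-\kappa-x+\kappa\bar m(x)\big). \tag{4}$$
The Nash equilibria of $\mathscr G(\kappa,\varepsilon)$ are therefore described as follows.

**Definition 1 (Equilibrium).** The measure $P$ is an equilibrium of $\mathscr G(\kappa,\varepsilon)$ with payoff $U$ if
$$v_P(x)\le U\ \text{ for all }x\in[0,1],\ \text{ with equality on the support of }P. \tag{5}$$

Throughout, zeros are counted with multiplicity, and $C$ and $c$ denote positive constants that do not depend on $\varepsilon$ or on the size of the support.

## III. Preliminaries

Under perfect observation, the action $x$ yields $S(x)=(1-\kappa)x(1-x)$. The action of the leader at the SE is thus $1/2$. Its action at the NE and its payoffs at the NE and the SE are
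$$x_N=\frac{1-\kappa}{2-\kappa},\qquad U_N=x_N^2,\qquad U_S=\frac{1-\kappa}{4}. \tag{6}$$
The following lemma solves the game under the solution concept of [1], in which Player 2 commits to $P$.

**Lemma 1.** For all $P$ and all $\varepsilon>0$,
$$\int v_P\,\mathrm dP=U_S-(1-\kappa)\,\mathbb E\big[(X-\tfrac12)^2\big]-\kappa\,\mathbb E\big[(X-m(Y))^2\big]. \tag{7}$$
Hence, the optimal commitment yields $U_S$ for every noise variance.

*Proof:* Substitute $\mathbb E[Xm(Y)]=\mathbb E[X^2]-\mathbb E[(X-m(Y))^2]$ in (4). ∎

Given $U>0$, define for $x>0$ the indifference curve of the leader,
$$q(x)=\frac1\kappa\Big(\frac Ux+x-1+\kappa\Big), \tag{8}$$
so that $v_P(x)-U=\kappa x(\bar m(x)-q(x))$. Its minimizer, its minimum and, for $U\le U_S$, its fixed points are
$$\alpha=\sqrt U,\qquad \beta=\frac{2\alpha-1+\kappa}{\kappa},\qquad x_\pm=\frac12\pm\sqrt{\frac{U_S-U}{1-\kappa}}. \tag{9}$$
Indeed,
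$$q(x)-\beta=\frac{(x-\alpha)^2}{\kappa x},\qquad q(x)-x=\frac{U-S(x)}{\kappa x}. \tag{10}$$
The difference $\beta-\alpha=(2-\kappa)(\alpha-x_N)/\kappa$ has the sign of $U-U_N$. If $U=U_N$, then $\alpha=\beta=x_-=x_N$. If $U_N<U\le U_S$, then $\alpha<\beta<x_-$.

## IV. Main Results

### A. Characterization of the Equilibria

The first theorem is the counterpart of [1, Lemmas 6 and 7].

**Theorem 1 (Support and Payoff).** The point mass at $x_N$ is the only pure equilibrium of $\mathscr G(\kappa,\varepsilon)$. Every equilibrium is supported on finitely many points $x_1<\dots<x_k$ of $[x_N,x_+]$, and satisfies
$$\bar m\le q\ \text{ on }(0,\infty),\qquad \bar m(x_i)=q(x_i)\ \text{ for all }i, \tag{11}$$
$$2k\log2\le 2/\varepsilon+\log(9/U_N). \tag{12}$$
Moreover, $U_N\le U<U_S$, and $U=U_N$ if and only if $X$ and $Y$ have zero mutual information.

*Proof:* See Appendix A. ∎

The upper bound $U_S$ is not approached, even in the noiseless limit. To state this, let
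$$\mathcal A(U)=\int_{\beta}^{x_+}\big(q(y)-y\big)\,\mathrm dy,\qquad U^\dagger=\max\{U\in[U_N,U_S]:\mathcal A(U)\le0\}. \tag{13}$$
From (10), $\mathcal A(U_N)<0<\mathcal A(U_S)$, and thus $U^\dagger<U_S$.

**Theorem 2 (Gap to the SE).** Consider a sequence of equilibria along which $\varepsilon\to0$ and the payoffs converge to $U$. Then,
$$U\le U^\dagger<U_S,$$
and $X$ converges in probability to $x_-(U)<1/2$. Moreover, the supremum of the payoff over all equilibria and all $\varepsilon>0$ is strictly smaller than $U_S$.

*Proof:* See Appendix C. ∎

Together with Lemma 1, Theorem 2 shows that a verifiable commitment is worth a fixed positive amount, however accurate the Gaussian channel is. In zero-sum games, it is worth nothing. The next theorem shows that moving first is valuable nonetheless.

**Theorem 3 (Gap to the NE).** There exist positive constants $c_1$, $c_2$, $\eta$, and $\varepsilon_0$, depending only on $\kappa$, such that:

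(a) for all $\varepsilon\le\varepsilon_0$ and all positive integers $k\le c_1/\varepsilon$, some equilibrium is supported on exactly $k$ points;

(b) for all $\varepsilon\le\varepsilon_0$, some equilibrium has a payoff of at least $U_N+c_2$; and

(c) every $U\in(U_N,U_N+\eta]$ is the exact payoff of an equilibrium for arbitrarily small values of $\varepsilon$.

*Proof:* See Appendix F. ∎

### B. The Best Response of Player 1

Both gaps are obtained by comparing $m$ with the estimate that would make Player 2 indifferent among all its actions. For $y\in\mathbb R$, let
$$M(y)=\int_0^\infty e^{-ty-\varepsilon t^2/2}\,\mathrm dt,\qquad r(y)=\frac{UM(y)+y-1+\kappa}{\kappa},\qquad h=m-r. \tag{14}$$
For $x>0$, $T_\tau M(x)=\int_0^\infty e^{-tx-(1-\tau)\varepsilon t^2/2}\,\mathrm dt\le1/x$, with equality if $\tau=1$. Hence, $\bar r=q$, and (11) states that $\bar h\le0$, with a zero of even order at each $x_i$. Moreover, $T_\tau r-q$ and each of its derivatives are $O(\varepsilon)$ on compact subsets of $(0,\infty)$.

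**Lemma 2.** Every equilibrium with $U>U_N$ and $\varepsilon\le x_N/2$ satisfies
$$\int_\beta^\infty h(y)^2f(y)\,\mathrm dy\le\frac{C\sqrt\varepsilon}{\beta-\alpha}\,f(\beta). \tag{15}$$

*Proof:* See Appendix B. ∎

Lemma 2 forces $m$ to follow the indifference curve at all observations above $\beta$ that are exponentially more likely than $\beta$. This is impossible beyond $x_+$, where the curve exceeds every action in the support. Hence, an observation near $x_+$ cannot be exponentially more likely than $\beta$, which is the condition $\mathcal A(U)\le0$.

The following lemma does not assume that $P$ is an equilibrium.

**Lemma 3.** Let $P$ be supported on exactly $k$ points $x_1<\dots<x_k$ of $[0,1]$, and let $U\in(0,1]$ and $\tau\in[0,1]$. Then, $T_\tau h$ has at most $2k$ zeros in $(0,\infty)$. If these zeros are $z_1,z_1,\dots,z_k,z_k$, with $x_N/2\le z_1\le\dots\le z_k$, then:

(a) $T_\tau h\le0$ on $(0,\infty)$;

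(b) $T_\tau h$ is increasing on $(0,z_1)$; and

(c) for all $y\in(z_k,1]$ and $d\in(0,1]$,
$$|T_\tau h(y)|\le C\exp\Big(-\frac d{2\varepsilon}\min\{d,\ x_k-m(y+d)\}\Big). \tag{16}$$

*Proof:* See Appendix D. ∎

In particular, a measure that satisfies the indifference and first-order conditions on its support is automatically an equilibrium.

### C. Relevance of Noisy Observations

The last theorem quantifies the randomization needed for the observation to benefit the leader.

**Theorem 4 (Size of the Support).** Consider a sequence of equilibria along which $\varepsilon\to0$ and the payoffs converge to a limit larger than $U_N$. Then, the size $k$ of the support satisfies
$$0<\liminf k\varepsilon\le\limsup k\varepsilon\le1/\log2 .$$

*Proof:* See Appendix E. ∎

Thus, although $X$ concentrates at one point, its support grows without bound. Strategies with a bounded number of actions, which suffice in finite games, yield only $U_N$ in the limit.

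## V. Examples

*The textbook duopoly.* For $\kappa=1/2$, the NE has quantity $1/3$ and payoff $1/9$, and the SE has quantity $1/2$ and payoff $1/8$. In this case, $\beta=4\sqrt U-1$, $x_\pm=\frac12\pm\sqrt{1/4-2U}$, and
$$\mathcal A(U)=2U\log\frac{x_+}{\beta}-(x_+-\beta)\Big(1-\frac{x_++\beta}{2}\Big).$$
This function is increasing on $[0.1238,0.125]$, with $\mathcal A(0.1238)\approx-2.7\times10^{-5}$ and $\mathcal A(0.1239)\approx2.3\times10^{-5}$. Hence, every limiting payoff is below $0.1239$, and every limiting quantity is below $0.454$. More than a quarter of the distance from the NE quantity to the SE quantity is lost.

*A binary channel.* Let Player 1 observe instead the bit $\mathbf 1\{X\ge1/2\}$, flipped with probability $\delta$. Let Player 2 play $x'<1/2$ with probability $\delta t$, and $1/2$ otherwise, as in the two-action equilibrium of [2]. Denote by $m_j$ the expected posterior mean when the bit is $j$. Since $m_1\le1/2$, this is an equilibrium if
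$$2x'=1-\kappa+\kappa m_0,\qquad x'^2=\tfrac12\big(\tfrac12-\kappa+\kappa m_1\big).$$
Both equations extend smoothly to $\delta=0$, where $m_1=1/2$ and $m_0=(tx'+1/2)/(1+t)$. There, they have a nondegenerate solution with $t>0$, namely $x'=\sqrt{U_S}$ and $m_0=\beta(U_S)\in(x',1/2)$. By the implicit function theorem, there exist equilibria whose payoffs tend to $U_S$ as $\delta\to0$. Hence, one noisy bit achieves what Gaussian channels of arbitrarily large capacity cannot.

## Appendix A: Proof of Theorem 1

Since $0\le\bar m\le1$, the payoff $U$ is positive, whereas $v_P(0)=0$ and $v_P(x)\le0$ for $x\ge1$. Hence, the support lies in $(0,1)$ and (11) holds. The function $\bar m$ is entire, with
$$|\bar m(z)|\le\exp\big((\mathrm{Im}\,z)^2/2\varepsilon\big). \tag{17}$$
Thus, $v_P-U$ is entire and nonzero at the origin, and the support is finite. Each of its points satisfies
$$1-\kappa-2x_i+\kappa\bar m(x_i)+\kappa x_i\bar m'(x_i)=0. \tag{18}$$

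If $k=1$, then (18) gives $x_1=x_N$. This is an equilibrium, since $v_P(x)=x(2x_N-x)$. If $k\ge2$, then $x_1<\bar m<x_k$ and $\bar m'\ge0$. Hence, (18) gives $x_1>x_N$, and
$$U_N<v_P(x_N)\le U=v_P(x_k)<S(x_k)\le U_S .$$
This also shows that $x_k<x_+$. The mutual information is zero if and only if $k=1$.

Finally, $|v_P-U|\le9e^{2/\varepsilon}$ on the circle $|z|=2$, and $v_P-U$ has at least $2k$ zeros in the unit disc. Jensen's formula yields (12). ∎

## Appendix B: Proof of Lemma 2

For $s\in[0,1]$ and $y\ge\beta$, it follows from (9) and (14) that
$$\frac{\kappa y}{y-\alpha}\big(s-r(y)\big)=\alpha-y+D_s(y), \tag{19}$$
where
$$D_s(y)=\frac{y}{y-\alpha}\Big[\kappa(s-\beta)+U\Big(\frac1y-M(y)\Big)\Big].$$
Note that $|D_s(y)|\le C/(\beta-\alpha)$. Moreover,
$$\frac y{y-\alpha}=1+\alpha\int_0^\infty e^{-t(y-\alpha)}\mathrm dt,\qquad \frac1y-M(y)=\int_0^\infty e^{-ty}\big(1-e^{-\varepsilon t^2/2}\big)\mathrm dt .$$
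Hence, if $s\ge\beta$, there is a nonnegative measure $\nu_s$ on $[0,\infty)$, of total mass $D_s(\beta)$, such that
$$D_s(y)=\int e^{-t(y-\beta)}\,\nu_s(\mathrm dt). \tag{20}$$

Set $s=X$ and $y=Y$ in (19), multiply by $h(Y)\mathbf 1\{Y\ge\beta\}$, and take expectations. Since $\mathbb E[X-r(Y)\mid Y]=h(Y)$ and $y/(y-\alpha)\ge1$,
$$\kappa\int_\beta^\infty h^2f\le\mathbb E\big[h(Y)\,(\alpha-Y+D_X(Y))\,\mathbf 1\{Y\ge\beta\}\big]=\sum_iP(x_i)\,e^{-(x_i-\beta)^2/2\varepsilon}J_i. \tag{21}$$
Here, with $W=\beta+\sqrt\varepsilon Z$ and $\lambda_i=(x_i-\beta)/\varepsilon$, a change of Gaussian measure gives
$$J_i=\mathbb E\big[h(W)\,(\alpha-W+D_{x_i}(W))\,e^{\lambda_i(W-\beta)}\,\mathbf 1\{W\ge\beta\}\big].$$
As $\sum_iP(x_i)e^{-(x_i-\beta)^2/2\varepsilon}=\sqrt{2\pi\varepsilon}f(\beta)$, it suffices to prove that $J_i\le C/(\beta-\alpha)$.

First, $B=\mathbb E[|h(W)|(1+|W|)]$ is bounded by a constant. Indeed, $1+|W|\le e^W+e^{-W}$ and $\mathbb E[M(W)e^{\pm W}]=e^{\pm\beta+\varepsilon/2}/(\beta\pm\varepsilon)$, with $\beta-\varepsilon\ge x_N/2$.

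If $\lambda_i\le0$, the exponential in $J_i$ is at most one on $\{W\ge\beta\}$, and the bound follows.

Let $\lambda_i>0$. For all $\lambda\ge0$, (11) gives
$$\mathbb E\big[h(W)e^{\lambda(W-\beta)}\big]=e^{\varepsilon\lambda^2/2}\,\bar h(\beta+\varepsilon\lambda)\le0, \tag{22}$$
and this function of $\lambda$ vanishes at $\lambda_i$ together with its derivative. Thus, $\mathbb E[h(W)(\alpha-W)e^{\lambda_i(W-\beta)}]=0$. The contribution of $\alpha-W$ to $J_i$ is therefore the negative of the same expectation taken over $\{W<\beta\}$. There, the exponential is at most one, so this contribution is at most $B$.

For the contribution of $D_{x_i}$, note that for every real $\lambda$,
$$\mathbb E\big[h(W)e^{\lambda(W-\beta)}\mathbf 1\{W\ge\beta\}\big]\le B .$$
This is immediate if $\lambda\le0$. If $\lambda>0$, it follows from (22) by passing again to $\{W<\beta\}$. Taking $\lambda=\lambda_i-t$ and integrating with respect to $\nu_{x_i}$ in (20) yields $J_i\le B+BD_{x_i}(\beta)\le C/(\beta-\alpha)$. ∎

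## Appendix C: Proof of Theorem 2

*Limits.* Consider any sequence of finitely supported measures on $[0,1]$, with $\varepsilon\to0$. Along a subsequence, the supports converge to a compact set $\mathcal S$ in the Hausdorff metric. By Helly's theorem, $m$ can also be assumed to converge pointwise to a nondecreasing function $m_\infty$. Two facts are used repeatedly.

(L1) For almost every $y$, $m_\infty(y)\in\mathcal S$. Indeed, by (3), the squared distance from $m(y)$ to the support is at most $\varepsilon m'(y)$, whose integral is at most $\varepsilon$.

(L2) If $y_n\to y$, then all limit points of $T_{\tau_n}m(y_n)$ lie in $[m_\infty(y^-),m_\infty(y^+)]$. This follows from monotonicity.

*The output density.* Now let the measures be equilibria, and let $q,\alpha,\beta,x_\pm$ refer to the limiting payoff. From Theorem 1 and (L2),
$$m_\infty\le q\ \text{ on }(0,\infty),\qquad m_\infty\le x_+,\qquad m_\infty(s^+)\ge q(s)\ \text{ for }s\in\mathcal S. \tag{23}$$
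By (3), along a further subsequence, $\varepsilon\log f$ converges locally uniformly to a function $\Phi\le0$, with $\Phi'(y)=m_\infty(y)-y$ almost everywhere.

By (23) and (10), $\Phi'<0$ almost everywhere on $(x_-,\infty)$. Let $y<x_-$ be a continuity point of $m_\infty$ at which (L1) holds. If $y<\min\mathcal S$, then $m_\infty(y)>y$. Otherwise, let $s$ be the largest point of $\mathcal S$ not exceeding $y$. Then, $m_\infty(y)\ge q(s)>s$, and since $m_\infty(y)\in\mathcal S$, again $m_\infty(y)>y$.

Hence, $\Phi$ increases strictly up to $x_-$ and decreases strictly afterwards. It follows that $Y$, and thus $X$, converges in probability to $x_-$.

*The bound.* Assume that $U>U_N$, since otherwise there is nothing to prove. Then $\beta<x_-$, and there is a unique $y^\star>x_-$ with $\Phi(y^\star)=\Phi(\beta)$. On every compact interval $\mathcal J\subset(\beta,y^\star)$, it holds that $\min_{\mathcal J}\Phi>\Phi(\beta)$. Lemma 2 then gives, for small $\varepsilon$,
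$$\int_{\mathcal J}h^2\le e^{-c/\varepsilon}. \tag{24}$$
Thus, $m_\infty=q$ almost everywhere on $(\beta,y^\star)$. Since $q(y)>x_+\ge m_\infty(y)$ for $y>x_+$, this forces $y^\star\le x_+$. As $q(y)\le y$ on $[y^\star,x_+]$,
$$\mathcal A(U)\le\int_\beta^{y^\star}\big(q(y)-y\big)\,\mathrm dy=\Phi(y^\star)-\Phi(\beta)=0 .$$
Hence, $U\le U^\dagger$.

*Uniformity.* Averaging (18) with respect to $P$, and using (3) and (7), yields
$$(2-\kappa)\big(\mathbb E[X]-x_N\big)=\kappa\,\mathbb E[Xm'(Y)]\le\frac\kappa\varepsilon\,\mathbb E\big[(X-m(Y))^2\big]\le\frac{U_S-U}{\varepsilon}.$$
If $U\to U_S$ along a sequence of equilibria, then $\mathbb E[X]\to1/2>x_N$ by (7). Thus, $\varepsilon\to0$, which contradicts the bound just proved. ∎

## Appendix D: Proof of Lemma 3

Let $\partial$ denote differentiation. By Rolle's theorem, if $\Pi$ is a polynomial of degree $n$ with real roots and $\Pi(\partial)g$ has no zero in an interval, then $g$ has at most $n$ zeros there. This is referred to as *Rolle's rule*.

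Let $F(y)=\sum_iP(x_i)e^{(x_iy-x_i^2/2)/\varepsilon}$, and let $w_i(y)$ be the posterior probability of $x_i$. Then, $Fw_i$ is a multiple of $e^{x_iy/\varepsilon}$, and $\varepsilon(\log w_i)'=x_i-m$. Fix $j$, and list $2k+1$ functions as follows: first $w_j,\,yw_j$; then the other pairs $w_i,\,yw_i$; and finally $M$. The function $h$ is a nontrivial combination of them.

*Counting zeros.* Every nontrivial combination of the first $n$ functions has at most $n-1$ real zeros. For $n\le2k$, this is the classical bound for exponential polynomials. For $n=2k+1$, let $\Pi(s)=\prod_i(s-x_i)$. The operator $\Pi(\varepsilon\partial)^2$ annihilates every $Fw_i$ and $yFw_i$, whereas
$$\Pi(\varepsilon\partial)^2(FM)(y)=F(y)\sum_iw_i(y)\int_0^\infty\Pi(x_i-\varepsilon t)^2e^{-ty-\varepsilon t^2/2}\,\mathrm dt>0. \tag{25}$$
Hence, Rolle's rule applies.

The operator $T_\tau$ does not increase the number of zeros. Indeed, let $\tau>0$ and let a combination $\phi$ change sign exactly at $y_1,\dots,y_l$. Then, $\prod_i(\tau\varepsilon\partial-y_i)$ maps $e^{x^2/2\tau\varepsilon}\,T_\tau\phi(x)$ to an integral whose integrand has constant sign. Thus, $T_\tau\phi$ has at most $l$ zeros in $(0,\infty)$.

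This proves the first claim. Claim (a) follows because all zeros have even order and $T_\tau h\to-\infty$ at $+\infty$.

*Monotonicity.* For smooth functions $g_0,g_1,\dots$ on an open interval, the following are equivalent [13, Ch. XI, Thm. 1.1]: for each $n$, every nontrivial combination of the first $n$ functions has at most $n-1$ zeros; and none of the initial Wronskians vanishes. Apply this to the images of the list under $T_\tau$, together with the identity
$$\mathrm{Wr}(g_0,\dots,g_n)=g_0^{n+1}\,\mathrm{Wr}\big((g_1/g_0)',\dots,(g_n/g_0)'\big).$$
It follows that $(T_\tau h/T_\tau w_j)'$ has at most $2k-1$ zeros. By Rolle's theorem, all of them lie in $[z_1,z_k]$. Hence, $|T_\tau h|/T_\tau w_j$ decreases on $(0,z_1)$ and increases on $(z_k,\infty)$. Taking $j=1$ proves (b), since $T_\tau w_1$ is nonincreasing.

For (c), take $j=k$. The function $\lambda=x_k-m=\varepsilon(\log w_k)'$ is nonincreasing, with values in $[0,1]$. Let $z$ be the smallest point of $[y+d,\infty)$ with $\lambda(z)\le z-y$. Then, $z\le2$ and $\lambda(z)\ge\min\{d,\lambda(y+d)\}$. By log-concavity, $w_k(s)\le w_k(z)e^{\lambda(z)(s-z)/\varepsilon}$ for all $s$. Thus,
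$$T_\tau w_k(y)\le w_k(z)\exp\frac{\lambda(z)^2-2\lambda(z)(z-y)}{2\varepsilon}\le w_k(z)\,e^{-d\lambda(z)/2\varepsilon}.$$
As $w_k$ is nondecreasing, $T_\tau w_k(z)\ge w_k(z)/2$. Since $|T_\tau h(z)|\le C$, the monotonicity of the ratio yields (16). ∎

## Appendix E: Proof of Theorem 4

The following form of the two-constants theorem [16, Sec. 4.3] is used here and in Appendix F.

(TC) There is an absolute constant $\theta\in(0,1)$ with the following property. Let $g$ be holomorphic, with $|g|\le A$, in the disc of radius $4\ell$ centered at $y_0\in\mathbb R$. If $|g|\le Ae^{-B}$ on $[y_0+2\ell,y_0+3\ell]$, with $B\ge0$, then $|g(z)|\le Ae^{-\theta B}$ for $|z-y_0|\le\ell$.

The upper bound in Theorem 4 follows from (12). For the lower bound, assume that $k\varepsilon\to0$ along a subsequence. Let $\mathcal J\subset(\beta,x_-)$ be a compact interval with midpoint $y_0$. By (3), $h$ is $C/\varepsilon$-Lipschitz on $\mathcal J$. Hence, (24) gives $|h|\le e^{-c/\varepsilon}$ on $\mathcal J$, for a smaller $c$.

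Choose $\ell\le\theta c/5$ with $[y_0-4\ell,y_0+4\ell]\subset\mathcal J$. Consider the entire function
$$g(y)=\frac{F(y)h(y)}{F(y_0)}=\sum_iw_i(y_0)\big(x_i-r(y)\big)e^{x_i(y-y_0)/\varepsilon}.$$
It is bounded by $Ce^{4\ell/\varepsilon}$ in the disc of radius $4\ell$ centered at $y_0$, and by $e^{(4\ell-c)/\varepsilon}$ on the real diameter. By (TC), $|g|\le Ce^{-\ell/\varepsilon}$ in the disc of radius $\ell$. Once $2k\varepsilon\le\ell$, Cauchy's estimates give $\varepsilon^j|g^{(j)}(y_0)|\le Ce^{-\ell/\varepsilon}$ for all $j\le2k$. Therefore,
$$|\Pi(\varepsilon\partial)^2g(y_0)|\le C\,4^ke^{-\ell/\varepsilon}.$$

On the other hand, the mean square of a monic polynomial of degree $k$ on an interval of length $b$ is at least $(b/4)^{2k}$, the minimum being attained by a rescaled Legendre polynomial. Restricting the integral in (25) to $t\le k$ yields
$$|\Pi(\varepsilon\partial)^2g(y_0)|\ge\frac U\kappa\,e^{-2k}\Big(\frac{k\varepsilon}4\Big)^{2k}.$$
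Hence, $2k\varepsilon\log\big(k\varepsilon/(8e)\big)\le-\ell+o(1)$, which is impossible if $k\varepsilon\to0$. ∎

## Appendix F: Proof of Theorem 3

The proof uses the Brouwer degree [17, Ch. 1]. Let $K=64/\theta$ and $L=\kappa x_N/(3(K+3)^2)$.

**Step 1: A barrier.** *Along any sequence of equilibria with $\varepsilon\to0$, $U\to U_N$, and $x_k\le x_N+L$, it holds that $x_k\to x_N$ and $k\varepsilon\to0$.*

Assume that $x_k\to x_N+\ell$ along a subsequence, with $0<\ell\le L$. By (23) and (10),
$$m_\infty\big(x_N+(K+3)\ell\big)\le x_N+\frac{(K+3)^2\ell^2}{\kappa x_N}\le x_N+\frac\ell3 .$$
Hence, (16), with $\tau=1$ and $d=K\ell$, gives $|\bar h|\le Ce^{-K\ell^2/4\varepsilon}$ on $[x_N+2\ell,x_N+3\ell]$ for small $\varepsilon$. By (17), $|\bar h|\le Ce^{8\ell^2/\varepsilon}$ in the disc of radius $4\ell$ centered at $x_N$. From (TC), $\bar h(x_N-\ell)\to0$. However,
$$\bar h(x_N-\ell)\le\bar m(x_N)-q(x_N-\ell)\le q(x_N)-q(x_N-\ell),$$
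and the right-hand side has a negative limit. Thus, $x_k\to x_N$.

Now fix $0<\delta<x_N/5$. Apply Jensen's formula to $\bar h$ in the disc of radius $4\delta$ centered at $x_N-\delta$. The value at the center stays away from zero, and the support eventually lies within $2\delta$ of the center. By (17), $2k\log2\le8\delta^2/\varepsilon+O(1)$. As $\delta$ is arbitrary, $k\varepsilon\to0$.

By this step, there exist $\eta\in(0,U_N/2)$ and $\varepsilon_0>0$ such that
$$\text{no equilibrium has }\ \varepsilon\le\varepsilon_0,\quad U\le U_N+\eta,\quad\text{and}\quad x_k=x_N+L. \tag{26}$$

**Step 2: A homotopy.** Fix $k$ and $\eta'\in(0,\eta]$. Let $\Omega\subset\mathbb R^{2k+1}$ be the bounded, open, convex set of triples $(U,\xi,P)$ such that $|U-U_N|<\eta'$, $|\xi-x_N|<L$, and $P$ has positive weights on $k$ points
$$x_N-L<x_1<\dots<x_k<x_N+L .$$
The coordinates of $P$ are its points and its first $k-1$ weights. For $\tau\in[0,1]$, let $z_i=\tau x_i+(1-\tau)\xi$.

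Define $\Psi_{\tau,\varepsilon}:\overline\Omega\to\mathbb R^{2k+1}$ as follows. Its first $2k$ components are the successive divided differences of $T_\tau h$ at the nodes $z_1,z_1,\dots,z_k,z_k$. Its last component is
$$\tau(x_k-\xi)+(1-\tau)(U-U_N).$$
This map is jointly continuous in all its arguments, including $\tau$ and $\varepsilon$.

At a zero of $\Psi_{\tau,\varepsilon}$, the function $T_\tau h$ has $2k$ zeros. By Lemma 3, the points of $P$ are then distinct and its weights are positive. By Lemma 3(a), every zero of $\Psi_{1,\varepsilon}$ is an equilibrium with payoff $U$.

**Step 3: For small $\varepsilon$, no $\Psi_{\tau,\varepsilon}$ vanishes on $\partial\Omega$.** Consider a sequence of zeros with $\varepsilon\to0$, along which $\tau$, $U$, $\xi$, all $x_i$, and $m$ converge. By (L1), $m_\infty$ is a step function. By Lemma 3(a) and (L2), $m_\infty\le q$. The limits satisfy three identities.

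(i) $z_1=\alpha$. Since $(T_\tau r)'(z_1)=(T_\tau m)'(z_1)\ge0$, the limit satisfies $z_1\ge\alpha$. By Lemma 3(b), $m_\infty-q$ is nondecreasing over the continuity points in $(0,z_1)$. As $m_\infty$ is a step function, $z_1\le\alpha$.

(ii) $x_k=q(z_k)$. The equality $T_\tau m(z_k)=T_\tau r(z_k)$ gives $q(z_k)\le x_k$ in the limit. If this inequality were strict, (16) with a small $d$ would give $m_\infty=q$ almost everywhere on an interval to the right of $z_k$. This is impossible for a step function.

(iii) $x_1=\beta$. First, $x_1\le m_\infty(\alpha)\le\beta$. Assume that $x_1<\beta$, and let $\mathcal I$ be the set of indices $i$ for which $x_i$ has the same limit as $x_1$. By Appendix D, $h$ has at least $2k$ real zeros. They lie in $\{r\le1\}$, which is contained in a fixed compact interval of $(0,\infty)$ because $r$ is convex and converges to $q$.

On this interval, apply $\prod_{j\notin\mathcal I}(\varepsilon\partial-x_j)^2$ to $Fh=\sum_iFw_i(x_i-r)$. Each term with $i\notin\mathcal I$ becomes negative, as in (25). Each term with $i\in\mathcal I$ becomes
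$$Fw_i\Big[(x_i-r)\prod_{j\notin\mathcal I}(x_i-x_j)^2+O(\varepsilon)\Big],$$
which is negative for small $\varepsilon$. By Rolle's rule, $h$ has at most $2k-2$ zeros, a contradiction.

From (i)–(iii) and (10), the limits satisfy
$$z_k-z_1\le x_k-x_1=\frac{(z_k-z_1)^2}{\kappa z_k}.$$
Since $z_k-z_1\le2L<\kappa z_k$, it follows that $z_k=z_1$ and $x_k=x_1=\beta$. Hence,
$$(1-\tau)(\beta-\xi)=\beta-\alpha,\qquad \tau(\beta-\xi)+(1-\tau)(U-U_N)=0 .$$
These equations give $\tau(\beta-\alpha)+(1-\tau)^2(U-U_N)=0$. As $\beta-\alpha$ has the sign of $U-U_N$, it follows that $U=U_N$, and then $\xi=\beta=x_N$. Thus, the zeros eventually satisfy strictly all the inequalities that define $\Omega$.

**Step 4: For small $\varepsilon$, $\Psi_{0,\varepsilon}$ has nonzero degree.** Its zeros are given by $U=U_N$ and $h^{(j)}(\xi)=0$ for $0\le j<2k$. By Lemma 3, $h^{(2k)}(\xi)<0$ at each of them. Expand the Jacobian along the last row and then along the column of $\xi$. Up to a fixed nonzero factor, it equals
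$$h^{(2k)}(\xi)\,\det\frac{\partial\big(m(\xi),m'(\xi),\dots,m^{(2k-2)}(\xi)\big)}{\partial P}. \tag{27}$$

The numbers $\varepsilon^jm^{(j)}(\xi)$ are the cumulants of the posterior at $\xi$. The map from $P$ to this posterior is a diffeomorphism, and cumulants are a triangular function of moments. Moreover, the map from a $k$-point probability measure to its first $2k-1$ moments has a nonzero Jacobian, by Hermite interpolation. Hence, the determinant in (27) does not vanish on the connected set $\Omega$. All zeros therefore have the same index, and it suffices to exhibit one.

Set $U=U_N$, $y=x_N+\varepsilon^{1/3}t$, $x_i=x_N+\varepsilon^{2/3}a_i$, and $\omega_i=w_i(x_N)$. By (10), $\varepsilon^{-2/3}h(y)$ converges locally uniformly, with all its derivatives, to
$$H(t)=\partial\log\Big(\sum_i\omega_ie^{a_it}\Big)-\rho t^2,\qquad\rho=\frac1{\kappa x_N}.$$
If the sum has $j$ terms, then $H$ has at most $2j$ zeros. This follows from Rolle's rule, because $\prod_i(\partial-a_i)^2$ maps $H(t)\sum_i\omega_ie^{a_it}$ to
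$$-2\rho\sum_i\omega_ie^{a_it}\prod_{l\ne i}(a_i-a_l)^2<0 .$$

Let $G(t)=e^{\rho t^3/3}$. For a polynomial $R$, let $\Lambda_t(R)=R(\partial)G(t)/G(t)$. The formal cumulants of $\Lambda_t$ are $\rho t^2,\,2\rho t,\,2\rho,\,0,\dots$. Consider the quadratic form $\Lambda_t(R^2)$ on polynomials of degree at most $k$. It is positive definite for large $t$, since the standardized moments tend to the Gaussian ones. It is not positive definite at $t=0$.

At the largest $t^\star$ where it is not positive definite, the form is positive semidefinite and singular. Let $R$ be a monic polynomial of least degree $j\le k$ with $\Lambda_{t^\star}(R^2)=0$. By the Cauchy–Schwarz inequality, $R$ is orthogonal to all polynomials of degree at most $k$. Being the $j$-th orthogonal polynomial, it has $j$ simple real roots $a_i$. The Gaussian quadrature on these roots has positive weights. By division by $R$, this quadrature agrees with $\Lambda_{t^\star}$ up to degree $j+k$.

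Choose $\omega_i$ so that $\omega_ie^{a_it^\star}$ is proportional to the quadrature weights. Then, $H$ has a zero of order at least $j+k$ at $t^\star$. Thus, $j+k\le2j$, so that $j=k$ and the order is exactly $2k$. By the computation leading to (27), this solution is nondegenerate. The implicit function theorem provides a zero of $\Psi_{0,\varepsilon}$ in $\Omega$ for all small $\varepsilon$.

**Step 5: Continuation in $\varepsilon$.** By Steps 3 and 4, the degree of $\Psi_{1,\varepsilon}$ is nonzero for all sufficiently small $\varepsilon$, depending on $k$. By Step 2, Theorem 1, and (26), for $\varepsilon\le\varepsilon_0$, a zero of $\Psi_{1,\varepsilon}$ on $\partial\Omega$ must be an equilibrium with $k$ points and payoff $U_N+\eta'$.

Take $\eta'=\eta$. By Theorem 4, there exists $c_1>0$ such that no equilibrium has payoff $U_N+\eta$ and $k\varepsilon\le c_1$. Hence, the degree remains nonzero for all $\varepsilon\le\min\{\varepsilon_0,c_1/k\}$. This proves (a), with $x_k<x_N+L$.

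For $k=\lfloor c_1/\varepsilon\rfloor$, Step 1 shows that the payoffs of these equilibria stay away from $U_N$ as $\varepsilon\to0$. After decreasing $\varepsilon_0$, this proves (b).

Finally, take any $\eta'\in(0,\eta]$ and any large $k$. By (12), no equilibrium has $k$ points when $\varepsilon=2/k$, so the degree is zero there. Hence, for some $\varepsilon<2/k$, the map $\Psi_{1,\varepsilon}$ vanishes on $\partial\Omega$. This zero is an equilibrium with payoff $U_N+\eta'$, which proves (c). ∎
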